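\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Optimally Compatible Gradient Approximations\\ for Every Deterministic Actor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic actor needs the action-gradient of the $Q$-function, whereas its critic is trained to be accurate only in value. Saglam and Kalogerias showed that a two-point Gaussian estimator turns a root-mean-square value error $\eps$ into a policy gradient error of order $B\sqrt{pG\eps}$. Here $p$ is the action dimension, $B$ bounds the actor's Jacobian, and the $Q$-function is $G$-smooth. Recent bounds for Gaussian smoothing lower $\sqrt p$ to $p^{1/4}$. We determine the best possible guarantee for every actor and every state distribution. Within a factor of $8$, the minimax error over all exploration laws and all gradient rules is proportional to $C_\theta\sqrt{G\eps}$, where $C_\theta^2$ is the value of an explicit convex program. The constant $C_\theta$ never exceeds $Bp^{1/4}$, and it is independent of $p$ under mild decay of the Jacobian's singular values. The upper bound comes from a two-point estimator whose perturbations are a mixture of Gaussians on nested subspaces. Exploration with a single centered Gaussian per state can be worse by a power of $p$, whatever its covariance. The characterization extends to every integer order of smoothness.
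\end{abstract}

\section{Introduction}
Policy gradient (PG) methods are a standard tool of reinforcement learning (RL) in continuous action spaces. In an actor-critic method, the actor is updated along a direction computed from a learned critic. For a deterministic actor, the correct direction is the \emph{deterministic policy gradient} (DPG) \cite{dpg}, which involves the derivative of the $Q$-function in the action. A critic that fits the values of the $Q$-function need not fit this derivative. The classical compatibility conditions \cite[Theorem 3]{dpg} rule out the mismatch, but only for critics of a special linear form.

Saglam and Kalogerias \cite{sk} proposed to evaluate the critic at Gaussian perturbations of the action instead of differentiating it. They proved that the error of the resulting \emph{Compatible Policy Gradient} (CPG) is controlled by the critic's mean-square value error at the perturbed actions. Their bound carries the factor $B\sqrt p$, where $p$ is the action dimension and $B$ bounds the actor's Jacobian. It is natural to ask what the right factor is, and which exploration noise achieves it.

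In this paper, we answer both questions for each actor separately. We introduce the \emph{Nested Compatible Policy Gradient} (NCPG), which also uses two critic evaluations per sample. It satisfies the bound of \cite{sk} with $B\sqrt p$ replaced by a \emph{compatibility constant} $C_\theta\le Bp^{1/4}$, the value error being measured under the exploration noise of NCPG (Theorem~\ref{thm:upper}). We then prove that no exploration law and no way of using the critic can improve on this by more than a factor of $8$. This lower bound holds for every actor and every transition kernel (Theorem~\ref{thm:lower}).

The gain cannot be obtained by a better analysis of Gaussian smoothing. For one explicit actor, the factor is at least of order $p^{1/4}$ under isotropic Gaussian exploration and at least of order $p^{1/8}$ under any centered Gaussian exploration, while it is bounded for NCPG (Theorem~\ref{thm:gauss}). The same theorem gives the optimal error when the isotropic noise of \cite{sk} is kept at a prescribed level. Finally, Theorem~\ref{thm:high} treats smoother $Q$-functions.

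\section{Related Work}
Two-point estimates of the DPG in action space were studied by Kumar et al.\ \cite{zdpg}, who used rollouts, and combined with a learned critic in \cite{sk}. Na and Lee \cite{soft} move the Gaussian smoothing into the Bellman equation, which changes the objective. Another approach is to control the critic's derivative through its training, as in GProp \cite{gprop}, MAGE \cite{mage}, and the regularized neural critics of Huang et al.\ \cite{huang}. We follow \cite{sk} in assuming nothing about the critic beyond its value error.

The closest quantitative results come from derivative-free optimization. Berahas et al.\ \cite{bccs} compare gradient estimators for a $G$-smooth function whose values have error at most $\eps$. Berahas, Cao and Scheinberg \cite{bcs} give the improved bound $\eps/\mu+G\mu\sqrt p$ for Gaussian smoothing at scale $\mu$. This bound carries over to mean-square errors by Cauchy--Schwarz, so we regard the factor $Bp^{1/4}$ as known and use it as our baseline. Loginov et al.\ \cite{loginov} treat adversarial errors under higher smoothness, in the line of work begun by Polyak and Tsybakov \cite{pt}. Lower bounds for optimization with bounded errors and limited queries are proved in \cite{rl,maln,loginov}. The device of hiding a slope along a random direction, used in \cite{rl,maln}, also underlies our construction. These bounds are stated in terms of the ambient dimension. To match a given actor, we have to hide slopes at many length scales at once and align them across states.

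Anisotropic perturbations have been used for smoothing \cite{starnes} and for variance reduction \cite{ma}. Parameter-space noise \cite{plappert} induces, to first order, a Gaussian action noise shaped by the Jacobian. Our perturbation is truncated at a random index, a device that also appears, for a different purpose, in nested dropout \cite{rippel}. Our lower bound borrows three classical tools: the two-point argument of optimal recovery \cite{donoho}, the duality of E-optimal design \cite{puk}, and Gaussian sign rounding \cite{nest98}. We are not aware of an earlier characterization of the optimal compatibility error for a given actor.

\section{Technical Preliminaries}
Consider a Markov decision process with a compact Euclidean state space $\mathcal S$, action space $\R^p$, bounded reward $R$ and discount factor $\gamma\in(0,1)$. All functions are Borel measurable. The deterministic policy $\pi_\theta$ has parameter $\theta\in\R^d$, return $J(\theta)$, and normalized discounted state distribution $\rho^{\pi_\theta}$. Its Jacobian is bounded by $B$, uniformly in the state and the parameter. Vector norms are Euclidean and matrix norms are operator norms.

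We fix $\theta$, write $\E_s$ for expectation over $s\sim\rho^{\pi_\theta}$, and set
\[
M_s=\nabla_\theta\pi_\theta(s)\in\R^{d\times p},\qquad
q_s(x)=Q^{\pi_\theta}(s,\pi_\theta(s)+x),\qquad
\hat q_s(x)=Q_\psi(s,\pi_\theta(s)+x),
\]
where $Q_\psi$ is the critic. The DPG theorem \cite{dpg} reads
\begin{equation}\label{eq:dpg}
\nabla J(\theta)=\frac1{1-\gamma}\E_s\big[M_s\nabla q_s(0)\big].
\end{equation}
As in \cite{sk}, the right side of \eqref{eq:dpg} is the quantity to be approximated. A function is \emph{$G$-smooth} if its gradient is $G$-Lipschitz.

An \emph{exploration law} is a probability kernel $\nu=(\nu_s)$ from $\mathcal S$ to $\R^p$. In state $s$ it plays $\pi_\theta(s)+x$ with $x\sim\nu_s$. For a family of functions $f=(f_s)$, put
\[
\|f\|_\nu^2=\E_s\E_{x\sim\nu_s}f_s(x)^2,\qquad\text{and let}\qquad \eps_{\nu,\psi}=\|\hat q-q\|_\nu .
\]
For $\nu_s=\mathcal N(0,\mu^2I_p)$, the number $\eps_{\nu,\psi}$ is the \emph{perturbation representation error} of \cite{sk}. We always assume that it is finite.

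\section{Nested Compatible Policy Gradient}\label{sec:main}
\subsection{Problem Statement}
CPG replaces $\nabla q_s(0)$ in \eqref{eq:dpg} by $\E_u[(\hat q_s(\mu u)-\hat q_s(0))u/\mu]$, where $u\sim\mathcal N(0,I_p)$. If every $q_s$ is $G$-smooth, Theorem 1 of \cite{sk} bounds its error by
\begin{equation}\label{eq:sk}
\frac{B\sqrt p}{1-\gamma}\Big[\frac{\eps_{\nu,\psi}}{\mu}+G\mu\Big],\qquad \nu_s=\mathcal N(0,\mu^2I_p).
\end{equation}

To say what the best guarantee of this kind is, fix the dynamics, the initial distribution, the actor, and numbers $\eps,G>0$. A \emph{gradient rule} $\mathsf A$ is any map, possibly randomized, from critics to $\R^d$. It may inspect the entire critic and depend on all the fixed data, but it sees the reward only through the critic. Define
\begin{equation}\label{eq:minimax}
\Err_\nu=\inf_{\mathsf A}\ \sup_{R,\,Q_\psi}\ \E\big\|\mathsf A(Q_\psi)-\nabla J(\theta)\big\|,\qquad \Err^\star=\inf_\nu\Err_\nu .
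\end{equation}
The supremum is over bounded rewards for which every $q_s$ is $G$-smooth, and over all critics with $\eps_{\nu,\psi}\le\eps$. Thus the designer chooses where the critic is trained and how it is used, and the critic is only promised to reach accuracy $\eps$ there. Our goal is to find $\Err^\star$ and an implementable rule that attains it up to a constant.

\subsection{Provably Optimal Gradient Approximations}
Let $\Sigma\succeq0$ be a $p\times p$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and put $\lambda_{p+1}=0$. Let $\delta_k=\lambda_k-\lambda_{k+1}$, and let $\Pi_k$ be the projector onto the span of the first $k$ eigenvectors. Then $\Sigma=\sum_k\delta_k\Pi_k$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\Sigma)=\sum_{k=1}^p\delta_k\sqrt k=\sum_{i=1}^p\lambda_i\big(\sqrt i-\sqrt{i-1}\big).
\end{equation}
The weights $\sqrt i-\sqrt{i-1}$ decrease, so $\Lambda$ is a nonnegative combination of the Ky Fan sums $\lambda_1+\dots+\lambda_k$. It is therefore convex, positively homogeneous and monotone in the semidefinite order.

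\paragraph{Nested perturbations} For $\Sigma\succ0$, the \emph{nested law} draws an index $k$ and an independent $u\sim\mathcal N(0,I_p)$, and returns
\begin{equation}\label{eq:nested}
x=\sigma_k\Pi_ku,\qquad\text{where}\qquad \Pr(k)=\frac{\delta_k\sqrt k}{\Lambda(\Sigma)},\qquad \sigma_k^2=\frac{\Lambda(\Sigma)}{\sqrt k}.
\end{equation}
Since $\Pr(k)\sigma_k^2=\delta_k$, this law has mean zero and covariance $\Sigma$. A draw with index $k$ has length of order $\sqrt{\Lambda(\Sigma)}\,k^{1/4}$. The leading directions are thus sometimes probed alone, by short perturbations over which the $Q$-function bends little.

A \emph{profile} is a map $s\mapsto\Sigma_s$ with $aI\preceq\Sigma_s\preceq bI$ for some $0<a\le b<\infty$. Given a profile, let $\nu_s$ be the nested law of $\Sigma_s$. NCPG is the approximation
\begin{equation}\label{eq:ncpg}
\boxed{\ \hat\nabla^{\Sigma,\psi}J(\theta)=\frac1{1-\gamma}\E_s\E_{x\sim\nu_s}\Big[M_s\Sigma_s^{-1}x\,\big(\hat q_s(x)-\hat q_s(0)\big)\Big].\ }
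\end{equation}
For $\Sigma_s=\mu^2I_p$, only $k=p$ occurs and \eqref{eq:ncpg} is CPG.

\paragraph{The compatibility constant} Put
\begin{equation}\label{eq:C}
F(\Sigma)=\E_s\big[M_s\Sigma_s^{-1}M_s^\top\big],\qquad
L(\Sigma)=\big(\E_s\Lambda(\Sigma_s)^2\big)^{1/2},\qquad
C_\theta^2=\inf_{L(\Sigma)\le1}\|F(\Sigma)\|,
\end{equation}
with the infimum over profiles. This is a convex program, and it involves neither the reward nor the critic. By scaling, $C_\theta^2=\inf_\Sigma\|F(\Sigma)\|L(\Sigma)$. Our main result consists of the next two theorems (see Appendices \ref{app:upper} and \ref{app:lower} for the proofs).

\begin{theorem}[Nested Compatible Policy Gradient]\label{thm:upper}
Suppose that every $q_s$ is $G$-smooth. For every profile $\Sigma$, with nested exploration law $\nu$, and every critic,
\[
\big\|\hat\nabla^{\Sigma,\psi}J(\theta)-\nabla J(\theta)\big\|\le\frac{\|F(\Sigma)\|^{1/2}}{1-\gamma}\big[\eps_{\nu,\psi}+G\,L(\Sigma)\big].
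\]
In particular, for every $C>C_\theta$ there is a profile $K$ such that, for all $\mu>0$, the choice $\Sigma=\mu^2K$ gives
\begin{equation}\label{eq:main}
\big\|\hat\nabla^{\Sigma,\psi}J(\theta)-\nabla J(\theta)\big\|\le\frac{C}{1-\gamma}\Big[\frac{\eps_{\nu,\psi}}{\mu}+G\mu\Big].
\end{equation}
\end{theorem}

\begin{theorem}[Optimality for every actor]\label{thm:lower}
For every transition kernel, initial distribution and actor, and all $\eps,G>0$,
\[
\frac14\cdot\frac{C_\theta\sqrt{G\eps}}{1-\gamma}\ \le\ \Err^\star\ \le\ 2\cdot\frac{C_\theta\sqrt{G\eps}}{1-\gamma}.
\]
\end{theorem}

Taking $\eps=G\mu^2$ shows that if any exploration law and gradient rule have a guarantee of the form \eqref{eq:main}, even for one value of $\mu$, then $C\ge C_\theta/8$. The following bounds make $C_\theta$ concrete (see Appendix \ref{app:C}).

\begin{proposition}\label{prop:C}
We have
\[
C_\theta^2\le\sqrt p\,\big\|\E_s[M_sM_s^\top]\big\|\le B^2\sqrt p
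\qquad\text{and}\qquad
C_\theta^2\le\big(\E_s\Lambda(M_s^\top M_s)^2\big)^{1/2}.
\]
The last bound is delivered by the profiles $\Sigma_s\propto M_s^\top M_s+\eta I$ as $\eta\downarrow0$. It is an equality if $M_s$ does not depend on $s$.
\end{proposition}

If $M$ has singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, then \eqref{eq:Lambda} gives
\begin{equation}\label{eq:lorentz}
\frac12\sum_i\frac{\varsigma_i^2}{\sqrt i}\le\Lambda(M^\top M)\le\sum_i\frac{\varsigma_i^2}{\sqrt i}.
\end{equation}
The action dimension therefore disappears from the guarantee whenever these sums are uniformly bounded, even for Jacobians of full rank.

\subsection{The Limits of Gaussian Exploration}
The isotropic case of Theorem \ref{thm:upper} recovers the baseline $\frac B{1-\gamma}[\eps/\mu+G\mu\sqrt p]$. The next result shows how far Gaussian exploration can go when the gradient rule is arbitrary (see Appendix \ref{app:gauss}).

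\begin{theorem}[Gaussian exploration]\label{thm:gauss}
Let $\mu_\star=p^{-1/4}\sqrt{\eps/G}$ and
\[
\Phi(\mu)=\frac{Bp^{1/4}\sqrt{G\eps}}{1-\gamma}\,\max\Big\{\frac{\mu_\star}{\mu},\ \Big(\frac{\mu}{\mu_\star}\Big)^{p/(p+4)}\Big\}.
\]
\begin{enumerate}
\item[(a)] If $\nu_s=\mathcal N(0,\mu^2I_p)$, then $\Err_\nu\le2\Phi(\mu)$. This bound is achieved by CPG with smoothing parameter $\mu\min\{1,(\mu_\star/\mu)^{4/(p+4)}\}$. If $M_s\equiv M$ and $\|M\|=B$, then also $\Err_\nu\ge\Phi(\mu)/14$.
\item[(b)] Let $M_s\equiv\operatorname{diag}(1,p^{-1/4},\dots,p^{-1/4})$. Then $C_\theta\le\sqrt2$. However, every law $\nu_s=\mathcal N(0,\Sigma_s)$, with arbitrary covariances $\Sigma_s\succeq0$, has
\[
\Err_\nu\ge\frac{p^{1/8}\sqrt{G\eps}}{75(1-\gamma)}.
\]
\end{enumerate}
\end{theorem}

Part (a) uses exactly the error measure of \cite{sk}. At a fixed exploration level $\mu$, both \eqref{eq:sk} and the baseline retain the term $G\mu\sqrt p$ as $\eps\to0$. Part (a) removes this floor and shows that the optimal decay is the slow rate $\eps^{2/(p+4)}$. Part (b) shows that choosing the right covariance is not enough, which is the reason for the mixture in \eqref{eq:nested}.

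\subsection{Smoother $Q$-functions}
For an integer $m\ge1$, call a function \emph{$(m,G)$-smooth} if its $m$th derivative is $G$-Lipschitz in the operator norm of $m$-linear forms. Let $\Err_m^\star$ be defined by \eqref{eq:minimax} with this condition in place of $G$-smoothness. Define $C_{\theta,m}$ as in \eqref{eq:C}, using
\[
\Lambda_m(\Sigma)=\sum_k\delta_kk^{m/(m+1)},\qquad L_m(\Sigma)=\big(\E_s\Lambda_m(\Sigma_s)^{m+1}\big)^{1/(m+1)}
\]
in place of $\Lambda$ and $L$. The case $m=1$ is the one treated above.

\begin{theorem}[Higher smoothness]\label{thm:high}
There are constants $0<c_m\le c_m'$, depending only on $m$, such that for every transition kernel, initial distribution and actor, and all $\eps,G>0$,
\[
c_m\,C_{\theta,m}\,G^{\frac1{m+1}}\eps^{\frac m{m+1}}\le(1-\gamma)\Err_m^\star\le c_m'\,C_{\theta,m}\,G^{\frac1{m+1}}\eps^{\frac m{m+1}}.
\]
The upper bound uses $m+1$ critic evaluations per sample.
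\end{theorem}
This is proved together with Theorems \ref{thm:upper} and \ref{thm:lower}.

\subsection{Use in an Off-Policy Actor-Critic Method}
\paragraph{The update} A simple version of NCPG uses $\Sigma_s=\mu^2(M_s^\top M_s+\eta I)$, at the cost of forming and diagonalizing a $p\times p$ matrix for each state. Two steps of the algorithm in \cite{sk} change. The exploration noise is drawn from \eqref{eq:nested}, and the actor follows a minibatch average of the integrand in \eqref{eq:ncpg}. Our proofs apply to any state distribution, including that of a replay buffer, provided that \eqref{eq:dpg} is read with the same distribution. They do not correct for a mismatch between state distributions.

\paragraph{Sampling error} The nested law satisfies
\[
\E[\|x\|^2xx^\top]=\sum_k\delta_k\sigma_k^2(k+2)\Pi_k\preceq3\sqrt p\,\Lambda(\Sigma)\,\Sigma .
\]
If the critic is $D$-Lipschitz in the action, the integrand in \eqref{eq:ncpg} therefore has second moment at most $3D^2\sqrt p\,\E_s[\Lambda(\Sigma_s)\tr(M_s\Sigma_s^{-1}M_s^\top)]$. For the profile above this is at most $3D^2p^2(B^2+\eta)$, of the same order as the corresponding bound $D^2p(p+2)B^2$ for CPG.

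\section{Examples}
Table \ref{tab} compares the guarantees for state-independent Jacobians with $B=1$. Its last two columns are two-sided, by Theorems \ref{thm:lower} and \ref{thm:gauss}(a), Proposition \ref{prop:C} and \eqref{eq:lorentz}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Singular values & Bound of \cite{sk} & Best isotropic Gaussian & NCPG (optimal)\\
\midrule
$\varsigma_i=1$ & $p^{1/2}$ & $p^{1/4}$ & $p^{1/4}$\\
$\varsigma_i=i^{-b}$, $0<b<1/4$ & $p^{1/2}$ & $p^{1/4}$ & $p^{1/4-b}$\\
$\varsigma_i=i^{-1/4}$ & $p^{1/2}$ & $p^{1/4}$ & $\sqrt{\log p}$\\
$\varsigma_i=i^{-b}$, $b>1/4$ & $p^{1/2}$ & $p^{1/4}$ & $1$\\
$1,p^{-1/4},\dots,p^{-1/4}$ & $p^{1/2}$ & $p^{1/4}$ & $1$\\
\bottomrule
\end{tabular}
\caption{Order in $p$ of the worst-case gradient error at the best noise level, in units of $\sqrt{G\eps}/(1-\gamma)$.}\label{tab}
\end{table}

For a flat spectrum, no method improves on isotropic CPG by more than a constant. For a power-law spectrum, a dimension-free guarantee exists exactly when the exponent exceeds $1/4$.

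\section{Conclusions and Future Work}
We characterized, for every deterministic actor, how accurately the policy gradient can be recovered from a critic that is accurate in mean square. The answer is given by the convex program \eqref{eq:C}, and two-point evaluation under nested perturbations attains it within a factor of $8$.

\paragraph{Future Work} We compare exploration laws at equal critic error, and we do not analyze how hard that error is to reach under each law. We have also run no experiments. Both questions remain open, as does the exact constant in Theorem \ref{thm:lower}.

\appendix
\section{Supporting Details for Section \ref{sec:main}}
In Appendices \ref{app:upper} and \ref{app:lower} the order $m\ge1$ is arbitrary, and
\[
\beta=m+1,\qquad \alpha=\frac m\beta,\qquad r=\frac{2\beta}{\beta+1},\qquad g_i=i^{-1/(2\beta)}.
\]
For Theorems \ref{thm:upper} and \ref{thm:lower}, read $\beta=2$, $\alpha=1/2$, $r=4/3$ and $g_i=i^{-1/4}$. Since $k\mapsto k^\alpha$ is concave and increasing, $\Lambda_m$ is convex, homogeneous and monotone, as $\Lambda$ is. Also $\|\Sigma\|\le\Lambda_m(\Sigma)$ and $\Lambda_m(I)=p^\alpha$. Eigenbases are always chosen measurably in $s$.

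\subsection{Proof of Theorem \ref{thm:upper} and of the Upper Bounds in Theorems \ref{thm:lower} and \ref{thm:high}}\label{app:upper}
Fix a state and omit it from the notation. Draw $x=\sigma_k\Pi_ku$ with
\[
\Pr(k)=\delta_kk^\alpha/\Lambda_m(\Sigma),\qquad \sigma_k^2=\Lambda_m(\Sigma)k^{-\alpha}.
\]
Then $\Pr(k)\sigma_k^2=\delta_k$, $\E x=0$ and $\E xx^\top=\Sigma$. Put $b_j=(-1)^{j-1}\binom mj$ for $1\le j\le m$. Let $\nu$ be the law of $jx$, where $j$ is drawn independently with probability $|b_j|/(2^m-1)$. Define the linear map
\[
Tf=\sum_{j=1}^m\frac{b_j}{j}\,\E\big[x\,(f(jx)-f(0))\big]=\sum_{j=1}^m\frac{b_j}{j}\,\E\big[x\,f(jx)\big].
\]
The gradient rule is $\hat\nabla J=(1-\gamma)^{-1}\E_s[M_s\Sigma_s^{-1}T_s\hat q_s]$. For $m=1$ these are the law \eqref{eq:nested} and the rule \eqref{eq:ncpg}.

Let $w\in\R^p$ satisfy $w^\top\Sigma w=1$. Equivalently, $\E\langle w,x\rangle^2=\sum_k\delta_k\|\Pi_kw\|^2=1$.

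\paragraph{The critic's error} Let $e^2=\E_{y\sim\nu}(\hat q(y)-q(y))^2$. By Cauchy--Schwarz and then Jensen's inequality,
\begin{equation}\label{eq:critic}
|\langle w,T(\hat q-q)\rangle|\le\sum_j|b_j|\Big(\E\big(\hat q(jx)-q(jx)\big)^2\Big)^{1/2}\le(2^m-1)\,e.
\end{equation}

\paragraph{The smoothing bias} Gaussian integration by parts on the range of $\Pi_k$, as in \cite{ns}, gives
\[
j^{-1}\E[x\,q(jx)]=\sum_k\delta_k\Pi_k\,\E_u\nabla q(j\sigma_k\Pi_ku).
\]
Consequently
\[
Tq-\Sigma\nabla q(0)=\sum_k\delta_k\Pi_k\,\E_u\Delta(\sigma_k\Pi_ku),\qquad \Delta(y)=\sum_{j=1}^mb_j\nabla q(jy)-\nabla q(0).
\]
Up to sign, $\Delta(y)$ is the $m$th forward difference of $\nabla q$ with step $y$. Writing $m-1$ of the differences as integrals and applying the Lipschitz condition to the last gives $\|\Delta(y)\|\le G\|y\|^m$. Moreover,
\[
\E\|\Pi_ku\|^{2m}=k(k+2)\cdots(k+2m-2)\le a_m^2k^m,\qquad a_m^2=(2m-1)!!.
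\]
Cauchy--Schwarz over $k$ now yields
\begin{align}
|\langle w,Tq-\Sigma\nabla q(0)\rangle|
&\le a_mG\sum_k\delta_k\|\Pi_kw\|\,\sigma_k^mk^{m/2}\nonumber\\
&\le a_mG\Big(\sum_k\delta_k\sigma_k^{2m}k^m\Big)^{1/2}=a_mG\,\Lambda_m(\Sigma)^{\beta/2}.\label{eq:bias}
\end{align}
The last step uses $\sigma_k^{2m}k^m=\Lambda_m(\Sigma)^mk^{\alpha}$.

\paragraph{Averaging over states} Let $y_s=\Sigma_s^{-1/2}(T_s\hat q_s-\Sigma_s\nabla q_s(0))$. Taking the supremum over $w$ in \eqref{eq:critic} and \eqref{eq:bias} shows that
\[
\|y_s\|\le(2^m-1)e_s+a_mG\Lambda_m(\Sigma_s)^{\beta/2}.
\]
For every unit vector $v\in\R^d$,
\[
(1-\gamma)\langle v,\hat\nabla J-\nabla J\rangle=\E_s\langle\Sigma_s^{-1/2}M_s^\top v,\,y_s\rangle\le\big(v^\top F(\Sigma)v\big)^{1/2}\big(\E_s\|y_s\|^2\big)^{1/2}.
\]
By Minkowski's inequality,
\begin{equation}\label{eq:general}
(1-\gamma)\|\hat\nabla J-\nabla J\|\le\|F(\Sigma)\|^{1/2}\big[(2^m-1)\eps_{\nu,\psi}+a_mG\,L_m(\Sigma)^{\beta/2}\big].
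\end{equation}
For $m=1$ this is the first claim of Theorem \ref{thm:upper}.

Given $C>C_{\theta,m}$, choose a profile $K$ with $L_m(K)\le1$ and $\|F(K)\|\le C^2$, and put $\Sigma=\mu^2K$. The right side of \eqref{eq:general} is then at most $C[(2^m-1)\eps_{\nu,\psi}/\mu+a_mG\mu^m]$, which proves \eqref{eq:main}. Taking $\mu=(\eps/G)^{1/\beta}$ and letting $C\downarrow C_{\theta,m}$ proves the upper bounds in Theorems \ref{thm:lower} and \ref{thm:high}, with $c_m'=2^m-1+a_m$. In particular $c'_1=2$.\qed

\subsection{Proof of the Lower Bounds in Theorems \ref{thm:lower} and \ref{thm:high}}\label{app:lower}
We construct a random $Q$-function that has a large policy gradient but a small second moment at \emph{every} action, so that no exploration law can detect it. Three lemmas are needed.

Call a family $f=(f_s)$ \emph{admissible} for $\nu$ if it is uniformly bounded, each $f_s$ is $(m,G)$-smooth with $f_s(0)=0$, and $\|f\|_\nu\le\eps$. Let $\Omega_\nu$ be the supremum of $\|\E_s[M_s\nabla f_s(0)]\|$ over admissible families.

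\begin{lemma}[Two indistinguishable rewards]\label{lem:two}
Under the exploration law $\nu$, every gradient rule has worst-case error at least $\Omega_\nu/(1-\gamma)$.
\end{lemma}
\begin{proof}
Given an admissible $f$, consider the rewards $R_\pm(s,a)=\pm f_s(a-\pi_\theta(s))$, with $\theta$ frozen. The policy $\pi_\theta$ collects zero reward from every state. Hence $q_s=\pm f_s$, whatever the dynamics. The zero critic has error at most $\eps$ for both rewards, and the two policy gradients are $\pm(1-\gamma)^{-1}\E_s[M_s\nabla f_s(0)]$. The output of a rule has the same law in both cases, so the triangle inequality gives the claim.
\end{proof}

These rewards need not be continuous in $s$. Nevertheless, \eqref{eq:dpg} is the actual derivative of their return whenever $\theta'\mapsto\rho^{\pi_{\theta'}}$ is continuous at $\theta$ in total variation. Indeed, $(1-\gamma)J(\theta')$ is the integral of $\pm f_s(\pi_{\theta'}(s)-\pi_\theta(s))$ against $\rho^{\pi_{\theta'}}$, and the integrand is uniformly $O(\|\theta'-\theta\|)$. Replacing the measure by $\rho^{\pi_\theta}$ costs $o(\|\theta'-\theta\|)$, after which dominated convergence applies.

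\begin{lemma}[A dual certificate]\label{lem:dual}
There is a $d\times d$ matrix $W\succeq0$ with $\tr W=1$ and the following property. Let $\tau_1(s)\ge\dots\ge\tau_p(s)\ge0$ be the square roots of the eigenvalues of $M_s^\top WM_s$, and put
\[
N_s=\sum_ig_i\tau_i(s),\qquad \bar N=(\E_sN_s^r)^{1/r}.
\]
Then $C_{\theta,m}\le\bar N$.
\end{lemma}
\begin{proof}
Write $C=C_{\theta,m}$. The profiles with $L_m(\Sigma)\le1$ form a convex set, and matrix inversion is operator convex. So the symmetric matrices $X$ that satisfy $X\succeq F(\Sigma)$ for some such profile form a convex set. This set is disjoint from the open convex set $\{Y:Y\prec C^2I\}$. By separation, there is a symmetric $W\ne0$ with $\tr(WX)\ge\tr(WY)$ for all such $X$ and $Y$. The right side is bounded above only if $W\succeq0$. Normalizing $\tr W=1$ and letting $Y\to C^2I$ gives
\begin{equation}\label{eq:sep}
C^2\le\E_s\tr\big(M_s^\top WM_s\Sigma_s^{-1}\big)\qquad\text{whenever }L_m(\Sigma)\le1.
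\end{equation}
If $\bar N=0$, the right side vanishes and we are done. Otherwise put $\zeta_s=(N_s/\bar N)^r$. This function is bounded and has mean $1$.

Let $K_s$ have the same ordered eigenvectors as $M_s^\top WM_s$, with eigenvalues
\[
\kappa_i=\sum_{k\ge i}\frac{\tau_k-\tau_{k+1}}{g_k},\qquad \tau_{p+1}=0.
\]
The $\kappa_i$ are nonincreasing, and $\kappa_i\ge\tau_i/g_i$ because $g_k$ decreases. Using $k^\alpha=kg_k^2$ and $kg_k\le\sum_{i\le k}g_i$, we obtain
\[
\sum_{i:\tau_i>0}\frac{\tau_i^2}{\kappa_i}\le N_s,\qquad
\Lambda_m(K_s)=\sum_k(\tau_k-\tau_{k+1})\,kg_k\le N_s .
\]
For $0<\eta<1$, set
\[
\Sigma_s=(1-\eta)\,\zeta_s^{1/\beta}K_s/N_s+\eta\,p^{-\alpha}I,
\]
where the first term is zero if $N_s=0$. This is a profile. It satisfies $\Lambda_m(\Sigma_s)\le(1-\eta)\zeta_s^{1/\beta}+\eta$, and hence $L_m(\Sigma)\le1$. If $N_s>0$, then
\[
(1-\eta)\tr\big(M_s^\top WM_s\Sigma_s^{-1}\big)\le N_s^2\zeta_s^{-1/\beta}=\bar N^2\zeta_s,
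\]
since $2/r=1+1/\beta$. If $N_s=0$, the trace is zero. Thus \eqref{eq:sep} gives $(1-\eta)C^2\le\bar N^2$, and we let $\eta\downarrow0$.
\end{proof}

The next lemma gives coordinate $i$ a slope of size $g_i$ that persists out to distance about $1/g_i$. All $p$ slopes fit in a single function whose smoothness constant does not depend on $p$.

\begin{lemma}[Slopes at all scales]\label{lem:hard}
There are a smooth function $\phi$ with $\phi(0)=1$ and constants $A,H>0$, all depending only on $m$, such that $y\phi(y)^2\le A^2$ for $y\ge0$ and, for every $p$ and every $\xi\in[-1,1]^p$, the function
\[
h_\xi(x)=\sum_{i=1}^p\xi_i\,g_i\,x_i\,\phi\big(g_i^2\|x\|^2\big)
\]
is $(m,H)$-smooth. For $m=1$ one may take $A=e^{-1/2}$ and $H=7$.
\end{lemma}
\begin{proof}
For $m=1$, take $\phi(y)=e^{-y/2}$, so that $y\phi(y)^2\le1/e$. Put $y_i=g_i^2\|x\|^2=\|x\|^2/\sqrt i$, and define vectors $a,b$ by $a_i=\xi_ig_i^3e^{-y_i/2}$ and $b_i=\xi_ig_i^5e^{-y_i/2}$. Direct differentiation gives
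\[
\nabla^2h_\xi(x)=-ax^\top-xa^\top-\langle a,x\rangle I+\langle b,x\rangle xx^\top .
\]
Since $g_i^4=1/i$, it follows that
\[
\|\nabla^2h_\xi(x)\|\le3\|a\|\|x\|+\|b\|\|x\|^3\le3\sqrt{S_1}+\sqrt{S_3},\qquad S_n=\sum_{i\ge1}\frac{y_i^ne^{-y_i}}{i}.
\]
For $x\neq0$, the summand is a unimodal function of a real variable $i\ge1$, because it equals $\|x\|^{-4}y_i^{n+2}e^{-y_i}$. The sum is therefore at most the integral plus the maximum. Substituting $y=\|x\|^2/\sqrt i$ in the integral gives $S_n\le2\Gamma(n)+(n/e)^n$. The Hessian thus has norm at most
\[
3\sqrt{2+1/e}+\sqrt{4+27/e^3}<7.
\]

For $m\ge2$, take a smooth $\phi$ with values in $[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Then $A=1$ works. Let $\chi(x)=\phi(\|x\|^2)$ and let $v$ be a unit vector. Since $\chi(x+tv)=\phi(\|x\|^2+2t\langle x,v\rangle+t^2)$, the derivatives $\partial_v^n\chi$ with $1\le n\le\beta$ are bounded by a constant $c$ that depends only on $m$. They vanish unless $1/2\le\|x\|\le1$. By the Leibniz rule,
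\[
\partial_v^\beta h_\xi(x)=\sum_i\xi_ig_i^\beta\Big[g_ix_i\,(\partial_v^\beta\chi)(g_ix)+\beta v_i\,(\partial_v^{\beta-1}\chi)(g_ix)\Big].
\]
Only the indices in $\mathcal I=\{i:\|x\|^{2\beta}\le i\le4^\beta\|x\|^{2\beta}\}$ contribute, and these satisfy $g_i|x_i|\le|x_i|/\|x\|$. Since $g_i^{2\beta}=1/i$, Cauchy--Schwarz gives
\[
|\partial_v^\beta h_\xi(x)|\le c(1+\beta)\Big(\sum_{i\in\mathcal I}\frac1i\Big)^{1/2}\le c(1+\beta)\sqrt{1+\beta\log4}.
\]
By polarization, the operator norm of the $\beta$th derivative is at most $\beta^\beta/\beta!$ times this bound.
\end{proof}

\paragraph{The random family} Fix any exploration law $\nu$. We may assume that $C_{\theta,m}>0$. Take $W$, $\tau_i$, $N_s$, $\bar N$ and $\zeta_s$ from Lemma \ref{lem:dual} and its proof. Let $O_s$ be the orthogonal matrix whose columns $o_i(s)$ are the ordered eigenvectors of $M_s^\top WM_s$. Draw one vector $z\sim\mathcal N(0,W)$, common to all states, and put
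\[
\xi_i(s)=\sign\langle z,M_so_i(s)\rangle,\qquad\sign0=0.
\]
For fixed $s$, the variables $\langle z,M_so_i(s)\rangle$ are independent centered Gaussians with variances $\tau_i(s)^2$. Hence the $\xi_i(s)$ are independent and centered. Define
\[
f_s(x)=\frac{G\ell_s^\beta}{H}\,h_{\xi(s)}\Big(\frac{O_s^\top x}{\ell_s}\Big),\qquad \ell_s^\beta=\frac{\eps H}{GA}\sqrt{\zeta_s},
\]
with $f_s=0$ if $\ell_s=0$. By Lemma \ref{lem:hard}, each $f_s$ is $(m,G)$-smooth, and $f_s(0)=0$. The family is uniformly bounded because $|h_\xi|\le pA$.

\paragraph{The values are small} For every $s$ and every $x\ne0$, the cross terms vanish in expectation, so
\[
\E_zh_{\xi(s)}(x)^2\le\sum_i\frac{x_i^2}{\|x\|^2}\;g_i^2\|x\|^2\,\phi\big(g_i^2\|x\|^2\big)^2\le A^2.
\]
Therefore $\E_zf_s(x)^2\le\eps^2\zeta_s$ for all $s$ and $x$, and $\E_z\|f\|_\nu^2\le\eps^2$.

Let $Y=\E_s[M_s\nabla f_s(0)]$. For each $z$, the family $f/\max\{1,\|f\|_\nu/\eps\}$ is admissible. It follows that $\|Y\|^2\le\Omega_\nu^2(1+\|f\|_\nu^2/\eps^2)$, and so
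\begin{equation}\label{eq:Y}
\E_z\|Y\|^2\le2\Omega_\nu^2 .
\end{equation}

\paragraph{The gradient is large} We have $\nabla f_s(0)=(G\ell_s^m/H)\sum_i\xi_i(s)g_io_i(s)$. By the choice of the signs,
\[
\E_z\langle z,Y\rangle=\sqrt{\frac2\pi}\,\frac GH\,\E_s[\ell_s^mN_s]
=\sqrt{\frac2\pi}\Big(\frac GH\Big)^{1/\beta}\Big(\frac\eps A\Big)^\alpha\bar N.
\]
The second equality uses $N_s=\bar N\zeta_s^{1/r}$, $\alpha/2+1/r=1$ and $\E_s\zeta_s=1$. Since $\E\|z\|^2=\tr W=1$, Cauchy--Schwarz and \eqref{eq:Y} bound the left side by $\sqrt2\,\Omega_\nu$. With Lemma \ref{lem:dual}, we conclude that
\[
\Omega_\nu\ge\pi^{-1/2}H^{-1/\beta}A^{-\alpha}\;C_{\theta,m}\,G^{1/\beta}\eps^\alpha .
\]
The law $\nu$ was arbitrary, so Lemma \ref{lem:two} gives the lower bound in Theorem \ref{thm:high}. For $m=1$ the constant is $(7\pi e^{-1/2})^{-1/2}>1/4$, which completes the proof of Theorem \ref{thm:lower}.\qed

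\subsection{Proof of Proposition \ref{prop:C}}\label{app:C}
We use $C_\theta^2=\inf_\Sigma\|F(\Sigma)\|L(\Sigma)$. The profile $\Sigma_s=I$ has $L(\Sigma)=\sqrt p$, which gives the first claim. For $\Sigma_s=M_s^\top M_s+\eta I$, we have $M_s\Sigma_s^{-1}M_s^\top\preceq I$ and $\Lambda(\Sigma_s)=\Lambda(M_s^\top M_s)+\eta\sqrt p$. Letting $\eta\downarrow0$ gives the second claim.

Now let $M_s\equiv M$. For any profile, put $\bar\Sigma=\E_s\Sigma_s$. Operator convexity gives $M\bar\Sigma^{-1}M^\top\preceq F(\Sigma)$. Hence $\|M\bar\Sigma^{-1/2}\|^2\le\|F(\Sigma)\|$, that is, $M^\top M\preceq\|F(\Sigma)\|\bar\Sigma$. By monotonicity and convexity of $\Lambda$,
\[
\Lambda(M^\top M)\le\|F(\Sigma)\|\,\Lambda(\bar\Sigma)\le\|F(\Sigma)\|\,L(\Sigma).
\]
Taking the infimum over profiles proves equality.\qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
The lower bounds apply Lemma \ref{lem:two}, with $m=1$, to the functions
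\[
f_{w,\ell}(x)=\langle w,x\rangle\big(1-\|x\|^2/\ell^2\big)_+^2 .
\]
Such a function is continuously differentiable, has gradient $w$ at the origin, and satisfies $|f_{w,\ell}(x)|\le|\langle w,x\rangle|\mathbf 1\{\|x\|\le\ell\}$. Where $y=\|x\|/\ell<1$, its Hessian has norm at most
\[
\frac{\|w\|}{\ell}\big(12y(1-y^2)+8y^3\big)\le\frac{8\|w\|}{\ell}.
\]
It is therefore $G$-smooth whenever $\|w\|\le G\ell/8$. We also use the Chernoff bound $\Pr(\chi_n^2\le cn)\le(ce^{1-c})^{n/2}$ for $0<c\le1$, in the form
\begin{equation}\label{eq:ball}
\Pr\big(\chi_n^2\le t^2n/e\big)\le t^n,\qquad0<t\le1.
\end{equation}

\paragraph{Part (a)} Note that $\eps=G\mu_\star^2\sqrt p$. For the lower bounds, let $v$ be a unit vector with $\|Mv\|=B$.

Suppose first that $\mu\le\mu_\star$, so that $(1-\gamma)\Phi(\mu)=B\eps/\mu$. The upper bound follows from Theorem \ref{thm:upper} with $\Sigma_s=\mu^2I$, because $G\mu\sqrt p\le\eps/\mu$. For the lower bound, take $w=(\eps/\mu)v$ and $\ell=8\|w\|/G$. Then $f_s=f_{w,\ell}$ is admissible, and $\Err_\nu\ge\Phi(\mu)$.

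Suppose next that $\mu>\mu_\star$, and let $t=(\mu_\star/\mu)^{4/(p+4)}$. Then
\[
\eps=G\mu^2\sqrt p\;t^{(p+4)/2},\qquad(1-\gamma)\Phi(\mu)=BGt\mu\sqrt p .
\]
The density of $\mathcal N(0,t^2\mu^2I)$ is at most $t^{-p}$ times that of $\mathcal N(0,\mu^2I)$. The critic's error under the narrower law is thus at most $t^{-p/2}\eps$. Theorem \ref{thm:upper} with $\Sigma_s=t^2\mu^2I$ gives
\[
(1-\gamma)\Err_\nu\le B\Big[\frac{t^{-p/2}\eps}{t\mu}+Gt\mu\sqrt p\Big]=2BGt\mu\sqrt p .
\]
For the lower bound, take $\ell=t\mu\sqrt{p/e}$ and $w=(G\ell/8)v$. By rotation invariance and \eqref{eq:ball},
\[
\|f_{w,\ell}\|_\nu^2\le\frac{\|w\|^2\ell^2}{p}\,t^p=\frac{\eps^2}{64e^2}.
\]
So this family is admissible, and $\Err_\nu\ge\Phi(\mu)/(8\sqrt e)\ge\Phi(\mu)/14$.

\paragraph{Part (b)} Write $M$ for the common Jacobian. Proposition \ref{prop:C} gives $C_\theta^2=\Lambda(M^\top M)=2-p^{-1/2}$. To bound $\Omega_\nu$ from below, we may assume that $G=\eps=1$. Indeed, the substitution $f(x)=\eps\tilde f(x\sqrt{G/\eps})$ preserves the class of centered Gaussian laws and multiplies gradients by $\sqrt{G\eps}$.

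Let $n=\lceil p/2\rceil$ and $\sigma=p^{-3/8}$. Let $\mathcal S_0$ be the set of states at which the $n$th largest eigenvalue of $\Sigma_s$ is at most $\sigma^2$.

Suppose that $\Pr(\mathcal S_0)\ge1/2$. Let $P_s$ project onto the eigenspaces of $\Sigma_s$ with eigenvalue at most $\sigma^2$. On $\mathcal S_0$ its rank is at least $p/2$, so $\tr\E_sP_s\ge p/4$. Hence some unit vector $v$ has $\|\E_sP_sv\|\ge1/4$. Take $w_s=P_sv/\sigma$ and $\ell=8/\sigma$. The family $f_{w_s,\ell}$ is admissible because $w_s^\top\Sigma_sw_s\le1$. The smallest singular value of $M$ is $p^{-1/4}$, so
\[
\Omega_\nu\ge\frac{p^{-1/4}}{4\sigma}=\frac{p^{1/8}}4 .
\]

Suppose instead that $\Pr(\mathcal S_0)<1/2$. Take $\ell=\frac\sigma2\sqrt{n/e}$ and $w=(\ell/8,0,\dots,0)$. Let $f_s=f_{w,\ell}$ outside $\mathcal S_0$ and $f_s=0$ on $\mathcal S_0$. Outside $\mathcal S_0$, the variable $\|x\|^2$ stochastically dominates $\sigma^2\chi_n^2$. By \eqref{eq:ball},
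\[
\|f\|_\nu^2\le\frac{\ell^4\,2^{-n}}{64}\le\frac{n^2\,2^{-n}}{64}\le1 .
\]
The family is admissible, and therefore
\[
\Omega_\nu\ge\frac\ell{16}\ge\frac{p^{1/8}}{32\sqrt{2e}}\ge\frac{p^{1/8}}{75}.
\]
In both cases Lemma \ref{lem:two} completes the proof.\qed

\end{document}
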